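\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\title{\textbf{Identifying Subtypes and Delays in Interval-Censored\\Time-Series without Root Finding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering is a common way to look for disease subtypes in patient time-series. When patients enter a study at unknown stages, however, a difference in timing can pass for a difference in subtype. Chen, Krishnan and Sontag state conditions under which subtypes and entry delays can both be identified in a noiseless polynomial model. Their proof normalizes each patient's curve by its complex roots, refits it, and clusters the results. We give a short constructive proof that uses one fact: a polynomial of degree at most $P$ is determined by $P+1$ of its values. The original statement, read literally, has a three-patient counterexample, because its proof relies on conditions that it does not list. We obtain the whole conclusion under a weaker form of those conditions and show that none of them can be omitted.
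\end{abstract}

\section{Introduction}

Longitudinal records rarely begin when the process they describe begins. In healthcare, a record may start years after the onset of disease. Two patients whose biomarkers look different may therefore have different subtypes, or the same subtype seen at different stages. Before fitting a model to such data, one would like to know whether the two situations can be told apart at all.

Chen, Krishnan and Sontag~\cite{cks} address this question alongside their clustering method, SubLign. Their Theorem~1 asserts that noiseless data determine each patient's delay, each patient's subtype, and each subtype's polynomial trajectory. The proof constructs a canonical position for every patient's curve from its roots.

No such position is needed. Two patients share a subtype when one curve is a time shift of the other. The shift is unique, since a non-constant polynomial has no period, and so it equals the difference of their delays.

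Our contributions are as follows:
\begin{enumerate}
\itemsep0em
\item We prove the identifiability theorem from uniqueness of polynomial interpolation alone, with no complex roots, normal form or $k$-means step.
\item We correct the statement, which is false as printed. The corrected theorem has the full original conclusion and covers every instance on which the original argument works.
\item We show that the correction is sharp. If every biomarker is measured $P+1$ times in every patient and some delay is positive, our condition holds \emph{exactly} when the original conclusion is true.
\end{enumerate}

\section{Related Work}

Joint alignment and clustering has been studied for functional data~\cite{liu,sangalli} and for disease progression~\cite{young}. Recent identifiability results treat other models, including stage-varying factor models~\cite{ding} and latent-class mixed models~\cite{letzelter}. For the theorem considered here, the only proof we know is that of~\cite{cks}. From it we keep the inversion of the link, the polynomial fits at the start and end, and the use of an undelayed patient to fix the origin of time. We replace its central step, the recovery of subtypes and delays.

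Our ingredients are classical. Curves can be aligned by landmarks~\cite{kneip} or by comparing them in pairs~\cite{tang}; the root selected in~\cite{cks} acts as a landmark, whereas our argument is pairwise. That a periodic polynomial is constant is a textbook fact. Testing whether two polynomials are shifts of each other is a standard task in computer algebra~\cite{man,dvir}, from which we borrow the device of reading the shift from the top two coefficients.

\section{Identifiability from noiseless observations}
\label{sec:ident}

We first recall the model and assumptions of~\cite{cks}, and then supply the conditions that their statement leaves out.

\paragraph{Model} Patient $i\in\{1,\ldots,N\}$ has a subtype $s_i\in\{1,\ldots,K\}$ and a real delay $\delta_i\ge0$, and is seen at distinct times $x_{i,1},x_{i,2},\ldots$. At visit $m$, the biomarkers in a set $D_{i,m}\subseteq\{1,\ldots,D\}$ are measured:
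\begin{equation}
\label{eq:model}
y_{i,m}[d]=f\bigl(p_{s_i,d}(x_{i,m}+\delta_i)\bigr),\qquad d\in D_{i,m}.
\end{equation}
The link $f$ and an integer $P\ge1$ are known. The $p_{k,d}$ are unknown real polynomials, whose coefficients form the tensor $\theta^P$ of~\cite{cks}. We call $p_k=(p_{k,1},\ldots,p_{k,D})$ the \emph{curve} of subtype $k$, and $x_{i,m}+\delta_i$ a \emph{disease time}. A biomarker is \emph{tracked} in a patient if it is measured at $P+1$ or more of that patient's visits. The data \emph{determine} a quantity if it has the same value in all parameter settings that satisfy~\eqref{eq:model} and the assumptions in force.

\begin{assumption}
\label{a:poly}
The link $f$ is invertible, each $p_{k,d}$ is non-constant of degree at most $P$, and the curves $p_1,\ldots,p_K$ are distinct.
\end{assumption}

\begin{assumption}
\label{a:obs}
Every patient has a tracked biomarker.
\end{assumption}

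\begin{assumption}
\label{a:zero}
Every subtype contains a patient with delay $0$.
\end{assumption}

These are the assumptions of~\cite{cks}, and by themselves they do not suffice. Let $f$ be the identity, $D=P=1$, $p_1(t)=t$ and $p_2(t)=t+1$, and observe three patients twice each. The settings
\[
s=(1,2,2),\ \ \delta=(0,0,0)\qquad\text{and}\qquad s=(1,2,1),\ \ \delta=(0,0,1)
\]
both satisfy Assumptions~\ref{a:poly}--\ref{a:zero}, and both give the patients the trajectories $x$, $x+1$, $x+1$. They disagree on the delays and on the partition into subtypes.

To state what is missing, let $B_{ij}$ be the set of biomarkers tracked in both $i$ and $j$. We say that $i$ and $j$ \emph{overlap} if $B_{ij}\ne\emptyset$.

\begin{assumption}
\label{a:implicit}
The following conditions hold.
\begin{enumerate}[(a)]
\itemsep0em
\item \emph{Separation.} If $i$ and $j$ overlap and $s_i\ne s_j$, no single real $c$ gives $p_{s_i,d}(t)\equiv p_{s_j,d}(t+c)$ for all $d\in B_{ij}$.
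\item \emph{Linkage.} Any two patients of a subtype are joined by a chain of patients of that subtype in which consecutive members overlap.
\item \emph{Coverage.} In each subtype, with its patients pooled, each biomarker is measured at $P+1$ or more distinct disease times.
\end{enumerate}
\end{assumption}

If every biomarker is tracked in every patient, then (b) and (c) are automatic, and (a) just reads ``distinct'' in Assumption~\ref{a:poly} as ``distinct up to a time shift.''

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{a:poly}--\ref{a:implicit}, the data determine the delays $\delta_1,\ldots,\delta_N$. They also determine the subtypes $s_1,\ldots,s_N$ and the coefficients $\theta^P$, up to one common permutation of the $K$ subtype labels.
\end{theorem}

\textbf{Proof sketch:} The complete proof is in Appendix~\ref{app:proof}. With one biomarker it runs as follows. Interpolation recovers each patient's polynomial $g_i(x)=p_{s_i}(x+\delta_i)$. Different subtypes are not shifts of each other, and no subtype has a period. Hence $g_i(x)\equiv g_j(x+\lambda)$ holds exactly when $s_i=s_j$ and $\lambda=\delta_i-\delta_j$. This reveals the subtypes, and the largest $\lambda$ that occurs for patient $i$ is $\delta_i$. Finally $p_{s_i}(t)=g_i(t-\delta_i)$.

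\medskip
\textbf{Remarks:} The proof does not require $K$ to be known, and it uses coverage only for $\theta^P$. Without Assumption~\ref{a:zero} it still gives the subtypes, and the delays up to one constant per subtype, which is the relaxation noted in~\cite{cks}.

\textit{On the added assumption:} The proof in Appendix~A of~\cite{cks} uses all of Assumption~\ref{a:implicit}, and more. Its Step~2(a) interpolates the first biomarker in every patient. All pairs then overlap, which gives linkage. Its Step~2(d) needs different subtypes to have different canonical polynomials for that biomarker. Polynomials that are shifts of each other have the same canonical polynomial, so this gives separation. Its Step~3 fits every biomarker by regression, which requires coverage. Thus Theorem~\ref{thm:main} loses no case established there. It also allows the tracked biomarkers to vary between patients, and it allows subtypes such as $(t,t)$ and $(t,t+1)$, which no single biomarker separates. Appendix~\ref{app:sharp} shows that each of the three conditions is needed.

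\textit{On the simplification:} To pass from patient polynomials to subtypes and delays, the original proof invokes the fundamental theorem of algebra and selects a root consistently across patients. It then translates each time axis by the real part of that root, fits the polynomials again, clusters the new coefficients by $k$-means, and compares roots within clusters. Here one equivalence, Equation~\eqref{eq:key}, yields the subtypes and the delay differences together. It follows from the same fact that already justifies the interpolation.

\section{Discussion}

Identifiability in the noiseless model of~\cite{cks} follows from uniqueness of interpolation, once subtypes are required to differ by more than a time shift. The resulting procedure needs only arithmetic and comparisons after the link is inverted.

Two questions remain. When patients track different biomarkers, Assumption~\ref{a:implicit} is sufficient, but we do not claim that it characterizes identifiability. Also, our procedure tests exact identities. A guarantee under noise would need a quantitative form of separation, which we have not studied.

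\appendix
\section*{Appendix}
\begin{itemize}
\itemsep0em
\item Section~\ref{app:proof} proves Theorem~\ref{thm:main} and gives the corresponding algorithm.
\item Section~\ref{app:sharp} shows why Assumption~\ref{a:implicit} is needed. The proof of the theorem does not depend on it.
\end{itemize}

\section{Proof of Identifiability}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each step applies the following fact once.
\begin{equation}
\label{eq:fact}
\text{Two polynomials of degree at most $P$ that agree at $P+1$ distinct points are equal.}\tag{$*$}
\end{equation}

\textbf{Step 1: Patient curves.} Put $g_{i,d}(x)=p_{s_i,d}(x+\delta_i)$. If $d$ is tracked in $i$, then $g_{i,d}$ takes the known values $f^{-1}(y_{i,m}[d])$ at $P+1$ known points. By~\eqref{eq:fact}, the data determine it.

\textbf{Step 2: Subtypes and delays.} For overlapping patients $i,j$ and real $\lambda$, we claim that
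\begin{equation}
\label{eq:key}
g_{i,d}(x)\equiv g_{j,d}(x+\lambda)\ \text{ for all } d\in B_{ij}
\quad\Longleftrightarrow\quad
s_i=s_j\ \text{ and }\ \lambda=\delta_i-\delta_j.
\end{equation}
With $c=\lambda+\delta_j-\delta_i$, the left side says that $p_{s_i,d}(t)\equiv p_{s_j,d}(t+c)$ for all $d\in B_{ij}$. This is true if $s_i=s_j$ and $c=0$. Conversely, if it is true, separation gives $s_i=s_j$. For any $d\in B_{ij}$, the non-constant polynomial $p_{s_i,d}$ then takes the same value at $0,c,\ldots,Pc$, so $c=0$ by~\eqref{eq:fact}.

By Step~1, the left side of~\eqref{eq:key} depends only on the data. So the data tell us which overlapping pairs share a subtype, and the difference of delays for each such pair. By linkage, following chains of these pairs gives the subtypes, and summing along a chain gives $\delta_i-\delta_j$ whenever $s_i=s_j$. The least delay in each subtype is $0$ by Assumption~\ref{a:zero}, so
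\begin{equation}
\label{eq:max}
\delta_i=\max_{j:\,s_j=s_i}(\delta_i-\delta_j).
\end{equation}

\textbf{Step 3: Coefficients.} Label the recovered subtypes in any order. Each measurement now gives the value of $p_{s_i,d}$ at the known point $x_{i,m}+\delta_i$. By coverage and~\eqref{eq:fact}, these values determine every $p_{k,d}$.
\end{proof}

Carrying out Step~2 requires no search over $\lambda$. Pick $d\in B_{ij}$, let $ax^n$ be the leading term of $g_{j,d}$, and let $b_i,b_j$ be the coefficients of $x^{n-1}$ in $g_{i,d},g_{j,d}$. The coefficient of $x^{n-1}$ in $g_{j,d}(x+\lambda)$ is $b_j+na\lambda$, so the only candidate is $\lambda_{ij}=(b_i-b_j)/(na)$. This gives Algorithm~\ref{alg:id}.

\begin{algorithm}[ht]
\caption{Recovery by pairwise shifts}
\label{alg:id}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Visit times, measurements, degree bound $P$, link $f$
\STATE \textbf{Step 1:} Apply $f^{-1}$ and interpolate each tracked biomarker of each patient.
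\STATE \textbf{Step 2:} Join overlapping $i,j$ if $\lambda_{ij}$ satisfies the left side of~\eqref{eq:key}. Take the connected components as subtypes, sum the $\lambda_{ij}$ along paths, and apply~\eqref{eq:max}.
\STATE \textbf{Step 3:} Interpolate each $p_{k,d}$ at the recovered disease times.
\STATE \textbf{Output:} $s_1,\ldots,s_N$, $\delta_1,\ldots,\delta_N$, $\theta^P$
\end{algorithmic}
\end{algorithm}

\section{Necessity of the Added Conditions}
\label{app:sharp}

Fix parameters satisfying Assumptions~\ref{a:poly}--\ref{a:zero}. A \emph{rival} is any parameter setting with the same $K$ that satisfies those three assumptions and produces the same data. The statement printed in~\cite{cks} amounts to saying that every rival is a relabeling of the true setting.

\begin{proposition}
\leavevmode
\begin{enumerate}[(a)]
\itemsep0em
\item Suppose that every biomarker is tracked in every patient and that some delay is positive. Then every rival is a relabeling if and only if separation holds.
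\item Suppose that every biomarker measured in a patient is tracked in that patient. If linkage fails, some rival has different delays.
\item If coverage fails, some rival has a different set of subtype curves.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here separation says that no two subtype curves are shifts of each other. By Step~1, all rivals have the same patient curves $g_i=(g_{i,1},\ldots,g_{i,D})$.

Suppose separation holds. Two patients in one subtype of a rival have curves that are shifts of each other, so by~\eqref{eq:key} they share a true subtype. The rival's partition therefore refines the true one. Both have $K$ nonempty blocks, so they coincide. Each subtype curve of the rival is then a shift of the corresponding true curve. Hence the rival also satisfies Assumption~\ref{a:implicit}, and Theorem~\ref{thm:main} applies.

Suppose separation fails, so that $p_l(t)\equiv p_k(t+c)$ for some $k\ne l$. The curves are distinct, so after exchanging $k$ and $l$ if necessary we have $c>0$. Choose $i$ with $\delta_i>0$. If $g_i$ equals some $p_r$, move $i$ to subtype $r$ with delay $0$. Otherwise, move all patients of subtype $l$ to subtype $k$, adding $c$ to their delays, and then give the freed label $l$ to patient $i$ alone, with curve $g_i$ and delay $0$. In both cases the data are unchanged, the $K$ curves are distinct, and each subtype has an undelayed patient. We have a rival with a different $\delta_i$.

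(b) Chains of overlaps split some subtype $k$ into at least two classes. Fix an undelayed patient of this subtype and a class $C$ not containing that patient. No biomarker measured in $C$ is measured elsewhere in subtype $k$, since that would create an overlap. Add $\varepsilon>0$ to the delays in $C$, and replace $p_{k,d}(t)$ by $p_{k,d}(t-\varepsilon)$ for each $d$ measured in $C$. The data are unchanged, and for small $\varepsilon$ the curves remain distinct.

(c) For some $k$ and $d$, the distinct disease times of measurement are $t_1,\ldots,t_n$ with $0\le n\le P$. Adding $\varepsilon\prod_{r=1}^n(t-t_r)$ to $p_{k,d}$ changes no measurement. For small $\varepsilon>0$ this polynomial remains non-constant of degree at most $P$, and the new curve of subtype $k$ differs from all the old curves.
\end{proof}

\end{document}
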